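# Community detection from dependence alone in community Hawkes process models of temporal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for spectral clustering in dependent community Hawkes (DCH) models locate the communities in the expected count matrix and treat dependence among node pairs as noise. We ask whether dependence by itself can reveal the communities from a single count matrix. We study the MULCH model with identical parameters in all block pairs, so that all expected counts are equal.

The six excitation parameters determine an explicit $2\times2$ matrix $\Theta$. For two communities and long observation windows, we prove that clustering better than chance is possible if and only if $\|\Theta\|_F>1$. A parameter-free spectral method, quadratic in the count matrix and its transpose, attains this threshold and needs only polylogarithmically many events per node. The singular vectors of the count matrix have a generally higher threshold, which we also determine. Finally, we exhibit processes whose communities can be recovered from the counts over a short window, but by no method from the counts over a much longer one.

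## 1 Introduction

Relational events, such as emails or financial transactions, are often aggregated into a matrix recording how many times each node contacted each other node. In the DCH models of Zhao et al. (2025), the expectation of this count matrix has a block structure, which spectral clustering estimates. Their error bound grows with the amount of mutual excitation, and it is infinite when the expected counts within and between communities coincide.

However, the excitation itself follows the communities. Suppose that an employee who writes to one member of a team becomes more likely to write to the other members, while nobody has a standing preference for any team. Every pair then has the same expected count. Yet each sender ends up favoring some team by chance, and these fluctuations line up with the teams.

It is not obvious that such a signal can be used. There is only one count matrix, and the correlation between two entries in a row is of order $1/n$. Waiting does not improve the signal-to-noise ratio, since signal and noise both grow as $\sqrt T$. We determine exactly how much excitation is needed.

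### 1.1 Our Contributions

We make three contributions for the MULCH model of Soliman et al. (2022), a member of the DCH class.

*First, we find the threshold.* If $\|\Theta\|_F>1$, a spectral method finds a vector correlated with the communities, for any fixed number of communities (Theorem 4). If $\|\Theta\|_F\le1$, there are two communities, and the expected count per pair is much larger than $n$, then no function of the counts beats chance (Theorem 6). All six types of excitation are allowed, and the critical case is included.

*Second, we find the threshold for the singular vectors* used in standard spectral clustering (Theorem 7). Under generalized reciprocity alone, they fail at every stable parameter value, whereas our method succeeds once the excitation exceeds about $0.644$.

*Third, we show that longer aggregation can destroy recoverability* (Corollary 9).

### 1.2 Background Literature and Related Work

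**Community Hawkes Models:** The analyses of Arastuie et al. (2020) and Zhao et al. (2025) require a signal in the expected counts. Chevallier and Ost (2024), Martin et al. (2026) and Coelho et al. (2026) recover communities from dependence in other network time series. They use covariances of node activity over time, whereas we observe one aggregated matrix.

**Spiked Covariance Models:** The spectral transition for a single spike is due to Baik et al. (2005). Perry et al. (2018) showed that it is optimal for a positive spike with $\pm1$ coordinates, but need not be for a negative one. Our lower bound builds on their conditioned second moment argument and rate function; see also Banks et al. (2018).

For independent samples with positive spikes of different strengths, Hong et al. (2023) found the optimal weighted PCA, and Behne and Reeves (2022) studied the information-theoretic limits. Our weights and overlap equation have the form found by Hong et al. Li (2025) and Du et al. (2026) obtained thresholds for two views with independent noise. The latter also scan over candidate parameters, as we do.

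**Relation to This Paper:** Our two views are one matrix and its transpose, so they share all their noise. This creates uninformative outlier eigenvalues. Reciprocity also produces spikes of opposite signs, and our lower bound needs a constraint on them that comes from the nonnegativity of Hawkes excitation. Finally, the data are dependent counts in growing dimension, to which the fixed-$n$ Gaussian approximation in Zhao et al. (2025) does not apply.

## 2 The Homogeneous MULCH Model

There are $n$ nodes in $K\ge2$ communities of equal size, with labels $z_i$. Self-connections are allowed. Define the orthogonal projections
$$P_{ij}=\tfrac Kn 1\{z_i=z_j\},\qquad J=\tfrac1n\mathbf 1\mathbf 1^\top,\qquad \Pi=I-J,\qquad U=P-J,\qquad Q=I-P .$$
Thus $U$ projects onto the community contrasts. The count matrix $N_t$ starts at zero, and its matrix of conditional intensities is
$$\mu\mathbf 1\mathbf 1^\top+\Gamma(\Phi_t),\qquad \Phi_t=\int_{[0,t)}\beta e^{-\beta(t-s)}\,dN_s,$$
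where
$$\Gamma(Y)=\underbrace{\alpha_sY+\alpha_rY^\top}_{\Gamma_0(Y)}+(b_{tc}Y+b_{gr}Y^\top)P+P(b_{ac}Y+b_{ar}Y^\top).\tag{1}$$

The six nonnegative parameters describe, in order, self excitation, reciprocal excitation, turn continuation, generalized reciprocity, allied continuation and allied reciprocity. This is the simplified symmetric MULCH model of Zhao et al. (2025) with equal parameters within and between communities. In their notation, $\alpha^{tc}=Kb_{tc}/n$, and similarly for the other $b$'s. When several mechanisms link the same two node pairs, we add their effects.

We assume that the sum $\gamma$ of the six parameters is less than 1. Each mechanism is a doubly stochastic map on node pairs, so $\|\Gamma\|\le\gamma$. Put
$$R=(I-\Gamma)^{-1},\qquad m=\mu T/(1-\gamma).$$
Throughout, $K$, $\beta$ and the six parameters are fixed, and constants $c,C>0$ may depend on them. We let $n\to\infty$ with $\mu=\mu_n\in(0,1]$ and $T=T_n\to\infty$. Random quantities converge in probability.

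For $K=2$, we take $z$ uniform over the balanced vectors in $\{\pm1\}^n$. The misclustering rate of $\hat z$ is $r=\frac12(1-|\langle\hat z,z\rangle|/n)$. *Weak recovery* means $\limsup\mathbb E\,r<1/2$.

### 2.1 The Covariance of the Count Matrix

Define
$$A=\begin{pmatrix}\alpha_s&\alpha_r\\ \alpha_r&\alpha_s\end{pmatrix},\qquad B=\begin{pmatrix}b_{tc}&b_{gr}\\ b_{ar}&b_{ac}\end{pmatrix},\qquad H=B(I-A)^{-1},$$
$$F=(I-H)^{-1},\qquad \Sigma=FF^\top,\qquad \Theta=\Sigma-I.\tag{2}$$
Let $\theta_1\ge\theta_2$ be the eigenvalues of $\Theta$. The second can be negative.

**Lemma 1.** *The entries of $\Theta$ are nonnegative. Moreover, $\theta_1\ge|\theta_2|$, $(1+\theta_1)(1+\theta_2)\ge1$ and $\Sigma\succeq I/4$.*

Let $u_1,\dots,u_{K-1}$ be an orthonormal basis of the range of $U$, and let $\mathcal F=(I-\Gamma_0)R$.

**Lemma 2.** *The mean $\mathbb EN_T$ is a multiple of $\mathbf 1\mathbf 1^\top$ that does not depend on $z$, and*
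$$\|\operatorname{Cov}(N_T)-mRR^\top\|\le Cm/\sqrt T .$$
*The map $\mathcal F$ commutes with $Y\mapsto\Pi Y\Pi$, is the identity on matrices $QYQ$, and preserves the space of matrices $UYU$. On matrices $x_1u_l^\top+u_lx_2^\top$ with $x_1,x_2$ in the range of $Q$, it acts on the pair $(x_1,x_2)$ by $F$.*

Both lemmas are proved in Appendix B.2. Thus $\Theta$ is the excess covariance of a node's outgoing and incoming counts along a community contrast.

## 3 Spectral Clustering from Dependence Alone

For a symmetric $2\times2$ matrix $w$ with eigenvalues $w_1\ge w_2$ and $w_1>0$, define
$$M_w(Y)=w_{11}Y^\top Y+w_{22}YY^\top+w_{12}\big(Y^2+(Y^\top)^2\big).$$
For $0<g<1/w_1$, set
$$k_w(g)=\frac1g+\sum_{k=1}^2\frac{w_k}{1-w_kg},\qquad q_k(g)=\frac{w_kg}{1-w_kg}.$$
Since $k_w'=-(1-q_1^2-q_2^2)/g^2$, the function $k_w$ strictly decreases and then strictly increases. Let $\lambda_+(w)>0$ be its minimum. For $\lambda>\lambda_+(w)$, let $g(\lambda)$ be the solution of $k_w(g)=\lambda$ on the decreasing branch.

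> **Algorithm 1: Quadratic Spectral Clustering**
>
> **Input:** An $n\times n$ matrix $N$.
>
> 1. Set $N_\pm=\Pi(N\pm N^\top)\Pi$ and $\hat X=\sqrt{n/2}\,\big(N_+/\|N_+\|_F+N_-/\|N_-\|_F\big)$.
> 2. Choose $\hat w$ maximizing $\lambda_{\max}(M_w(\hat X))-\lambda_+(w)$ over a $(1/\log n)$-net of $\mathcal W=\{w:2/5\le w_1\le1,\ w_2\ge-3\}$.
> 3. Compute a top unit eigenvector $v$ of $M_{\hat w}(\hat X)$, and form $V=(v\mid\hat Xv\mid\hat X^\top v)$.
> 4. If $K=2$, choose a column $x$ of $V$ uniformly and an integer $j\ge1$ with probability $2^{-j}$. Draw independent signs $\hat z_i$ with means $\sqrt n\,x_i/j$ clipped to $[-1,1]$.
>
> **Output:** The embedding $V$ and, if $K=2$, the labels $\hat z$.

### 3.1 Results for General Excitation

Our positive results hold under the condition
$$n\mu T/\log^6n\to\infty.\tag{3}$$
Let $X=\Pi\,[(I-\Gamma_0)N_T]\,\Pi/\sqrt{nm}$. Let $\tilde\Sigma$ be $\Sigma$ with its diagonal entries exchanged, and let $\kappa_w$ be the largest eigenvalue of $w\tilde\Sigma$. With $g=g(\lambda)$, put
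$$f_w(\lambda)=1/g-\operatorname{tr}\big[\Theta w(I-gw)^{-1}\big].$$

**Proposition 3.** *Under (3), $\|X\|\le C$ with probability tending to one, and $\|\hat X-X\|\to0$. For fixed $w$ and $t\in\mathbb R$, the function $f_w$ is strictly increasing, $\lambda_{\max}(M_w(QXQ))\to\lambda_+(w)$, and*
$$\lambda_{\max}(M_w(X)+tU)\to\ell_w(t):=\inf\{\lambda>\lambda_+(w):\ \kappa_wg(\lambda)<1,\ f_w(\lambda)>t\}.$$

The proof is in Appendix B.3. The condition on $\kappa_w$ accounts for outliers that arise because $X^\top$ and $X$ share their entries. Step 3 of the algorithm includes $\hat Xv$ and $\hat X^\top v$ to handle them.

**Theorem 4.** *Assume (3) and $\|\Theta\|_F>1$.*

*(a) Algorithm 1 applied to $N_T$ satisfies $\|UV\|_F\ge c\|V\|_F$ with probability tending to one. For $K=2$, it achieves weak recovery.*

*(b) For $w^*=I-\Sigma^{-1}$, we have $\lambda_{\max}(M_{w^*}(\hat X))\to1+\operatorname{tr}\Theta>\lambda_+(w^*)$. Unless the four entries of $\Theta$ are equal, a top unit eigenvector $v$ satisfies $\|Uv\|^2\to\omega$, where $\omega$ is the unique root in $(0,1)$ of*
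$$\sum_{k=1}^2\frac{\theta_k^2(1-\omega)}{1+\theta_k\omega}=1 .$$

The proof is in Appendix A.1. The threshold does not involve $K$, $\mu$, $\beta$ or $T$.

The converse requires a Gaussian approximation with explicit dependence on $n$, which we prove in Appendix B.4.

**Proposition 5.** *Let $D$ have independent entries uniform on $[-\frac12,\frac12]$, independent of $N_T$. If $\mu T\ge C$, then, given $z$,*
$$\mathrm{KL}\big(N_T+D\ \big\|\ \mathcal N(\mathbb EN_T,\,mRR^\top)\big)\le Cn^2/(\mu T).$$

**Theorem 6.** *Let $K=2$ and $\mu T/n\to\infty$. If $\|\Theta\|_F\le1$, then $r\to1/2$ for every estimator based on $N_T$, even one that knows the parameters. Hence, in this regime, weak recovery from $N_T$ is possible if and only if $\|\Theta\|_F>1$.*

The proof is in Appendix A.2.

We next consider the singular vectors used by Zhao et al. (2025). Let $e_R$ and $e_L$ be the unit vectors proportional to $(1-\alpha_s,\alpha_r)$ and $(\alpha_r,1-\alpha_s)$. Put $\theta_R=e_R^\top\Theta e_R$ and $\theta_L=e_L^\top\Theta e_L$.

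**Theorem 7.** *Let $K=2$ and assume (3). Let $V_{\rm svd}$ contain the top two left and top two right singular vectors of $N_T$. If $\max(\theta_L,\theta_R)>1$, then $\|UV_{\rm svd}\|_F\ge c$ with probability tending to one. Otherwise, $\|UV_{\rm svd}\|_F\to0$.*

The proof is in Appendix A.3.

### 3.2 Results for Specific Types of Excitation

The table evaluates both thresholds in terms of the total excitation $\gamma$. Parameters not listed are zero.

| Nonzero parameters | Algorithm 1 (optimal) | Singular vectors |
|---|---|---|
| $b_{tc}$ | $0.293$ | $0.293$ |
| $b_{tc}=b_{ac}$ | $0.469$ | $0.586$ |
| $b_{gr}=b_{ar}$ | $0.557$ | $0.936$ |
| $b_{tc}=b_{ac}=b_{gr}=b_{ar}$ | $0.586$ | $0.845$ |
| $b_{gr}$ | $0.644$ | never |

In the first row, $\Theta=\operatorname{diag}((1-\gamma)^{-2}-1,0)$, and the Gaussian limit is the classical single-spike model. In the last row,
$$\Theta=\begin{pmatrix}\gamma^2&\gamma\\ \gamma&0\end{pmatrix}.$$
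Its diagonal entries stay below 1, but $\|\Theta\|_F>1$ as soon as $\gamma^2>\sqrt2-1$. The singular vectors miss the correlation between whom a node hears from and whom it writes to.

## 4 Effect of the Observation Window

The assumption of a long window in Theorem 6 cannot be removed. In a sparse count matrix, repeated events on a pair are almost always due to self excitation, and deleting them reduces the noise. For $\alpha_r=0$, define
$$\Theta^\flat=\Theta+\frac{\alpha_s}{1-\alpha_s}(F-I)(F-I)^\top .$$

**Theorem 8.** *Assume $\alpha_r=0$, (3) and $n\mu T\le n^{1/3}$. Then Theorem 4 holds with $N_T$ replaced by the binary matrix $(1\{(N_T)_{ij}>0\})$, and with $\Theta,\Sigma$ replaced by $\Theta^\flat,I+\Theta^\flat$.*

**Corollary 9.** *Let $K=2$, $\mu=1/n$, $\alpha_r=0$ and $0<\alpha_s<1$. Every ray of nonzero nonnegative matrices $B$ contains an interval of stable parameters with the following property. Weak recovery from $N_T$ is possible in polynomial time at $T=n^{1/3}$, and it is impossible whenever $T/n^2\to\infty$.*

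Both results are proved in Appendix A.4. For example, $\alpha_s=0.8$ and $b_{tc}=0.05$ give $\|\Theta\|_F=7/9$ and $\|\Theta^\flat\|_F=11/9$.

## 5 Conclusion

Dependence among node pairs can reveal communities that are absent from the expected counts. For two communities and long windows, it does so exactly when $\|\Theta\|_F>1$, and a spectral method attains this limit. We have not proved a converse for $K>2$ or for $\mu T=O(n)$. Theorem 8 shows that the answer changes for sparse counts, but we do not claim that $\Theta^\flat$ gives the optimal threshold there.

## Appendix A. Proof of Main Results

### A.1 Proof of Theorem 4

*Part (b).* The eigenvalues of $w=w^*$ are $w_k=\theta_k/(1+\theta_k)$. Put $\xi(g)=\sum_k\theta_kq_k(g)$. This function is strictly increasing, with $\xi(0)=0$ and $\xi(1)=\|\Theta\|_F^2>1$. Let $g_*\in(0,1)$ solve $\xi(g_*)=1$. Direct calculation gives
$$f_w=\frac{1-\xi(g)}g,\qquad k_w(1)-k_w(g)=\frac{(1-g)(\xi(g)-1)}g .$$
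Hence $k_w(g_*)=k_w(1)=1+\operatorname{tr}\Theta=:\lambda_*$. Since $g_*<1$, it lies on the decreasing branch. Thus $\lambda_*>\lambda_+(w)$ and $f_w(\lambda_*)=0$.

Next, $\kappa_w\le w_1(1+\theta_1)=\theta_1$, while
$$\xi(1/\theta_1)=1+\theta_2q_2(1/\theta_1)\ge1 .$$
Therefore $\kappa_wg_*\le1$, and $\ell_w(0)=\lambda_*$.

Equality $\kappa_wg_*=1$ requires that $\theta_2=0$ and that $\Sigma$ and $\tilde\Sigma$ share their top eigenvector. As $\Theta$ is nonnegative, its four entries are then equal. In all other cases, $\ell_w=f_w^{-1}$ near zero. Evaluating $q_k$ at $g_*$,
$$\ell_w'(0)=\frac{k_w'(g_*)}{(df_w/dg)(g_*)}=\frac{1-\sum q_k^2}{1+\sum\theta_kq_k^2}.$$

Put $\omega=1-g_*$, so that $q_k(1+\theta_k\omega)=\theta_k(1-\omega)$. Then $\xi(g_*)=1$ is the stated equation. Multiplying the relation by $q_k$ and summing gives $\sum q_k^2+\omega\sum\theta_kq_k^2=1-\omega$, so $\ell_w'(0)=\omega$.

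Finally, with $M=M_w(\hat X)$, we have $t\|Uv\|^2\le\lambda_{\max}(M+tU)-\lambda_{\max}(M)$ for all $t$. Let $n\to\infty$ and then $t\to0$ from both sides. This device is also used by Bandeira et al. (2024).

*Part (a).* Lemma 1 gives $\theta_1>1/\sqrt2$ and $w^*\in\mathcal W$. On $\{\|X\|\le C\}$, the matrices $M_w(X)$ and $M_w(QXQ)$ are Lipschitz in $w$. Hence $\lambda_+$ is continuous, and $\lambda_{\max}(M_w(QXQ))\to\lambda_+(w)$ uniformly on $\mathcal W$. By part (b) and the choice of $\hat w$, with probability tending to one,
$$v^\top\big[M_{\hat w}(X)-M_{\hat w}(QXQ)\big]v\ge c.$$

Now $Xv-QXQv=QXUv+UXv$, and likewise for $X^\top$. The left side above is therefore at most $C(\|Uv\|+\|UXv\|+\|UX^\top v\|)$. As $\|V\|_F\le C$, the first claim follows.

For $K=2$, some column $x$ thus satisfies $|\langle x,z\rangle|\ge c\sqrt n$ and $\|x\|\le C$. Clipping changes $\sqrt nx/j$ by at most $nC^2/j^2$ in $\ell_1$ norm. The conditional mean of $\langle\hat z,z\rangle/n$ then has absolute value at least $c/j-C^2/j^2$. This is positive for a fixed large $j$, and this choice of $(x,j)$ has probability $2^{-j}/3$. ∎

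### A.2 Proof of Theorem 6

We show that success is exponentially unlikely in the Gaussian model of Proposition 5, and then transfer this to the counts. Put $s_k=1+\theta_k$. Lemma 1 and $\|\Theta\|_F\le1$ give
$$1\le s_1\le2,\qquad 1/2\le s_2\le2.\tag{4}$$

**Step 1: The likelihood ratio.** Let $\Gamma_J$ be (1) with $P$ replaced by $J$. Center the Gaussian observation, divide by $\sqrt m$, and apply $I-\Gamma_J$. This invertible operation does not depend on $z$. It produces $Y=(I-\Gamma_J)R\,W$, where $W$ has independent standard normal entries.

Let $u=z/\sqrt n$, and let $x_1,x_2$ range over the range of $Q$. By (1), the map $(I-\Gamma_J)R$ acts on four orthogonal spaces as follows:

- It is the identity on matrices $QYQ$.
- It is the identity on matrices $x_1\mathbf 1^\top+\mathbf 1x_2^\top$.
- It acts by $F$ on matrices $x_1u^\top+ux_2^\top$.
- On the four-dimensional space of matrices $PYP$, it is invertible. In the basis $(\mathbf 1/\sqrt n,u)$, it does not depend on $n$ or $z$.

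Write $\Sigma=O\operatorname{diag}(s_1,s_2)O^\top$ with $O$ orthogonal, and set $Y_k=O_{1k}Y+O_{2k}Y^\top$. The likelihood ratio $L_z$ with respect to the standard Gaussian law $\mathbb P_0$ satisfies
$$\log L_z\le\frac12\sum_k\Big[(1-s_k^{-1})\|QY_ku\|^2-(n-2)\log s_k\Big]+\frac12\|PYP\|_F^2+C .$$
For small $\varepsilon>0$, let
$$\mathcal G_z=\Big\{\|PYP\|_F^2\le\varepsilon n,\quad \big|\|QY_ku\|^2-ns_k\big|\le\varepsilon n\ \text{ for }k=1,2\Big\}.$$
Given $z$, this event fails with exponentially small probability. On it, for large $n$,
$$\log L_z\le\frac n2\sum_k(s_k-1-\log s_k)+C\varepsilon n.\tag{5}$$

**Step 2: Two labelings.** Let $z'$ be another balanced labeling, with associated $u',P',Q'$. Suppose $\rho=|\langle u,u'\rangle|>0$. For $\eta<1/(1+\rho)$, define
$$\Lambda(\eta)=-\tfrac12\log(1-\eta(1+\rho))-\tfrac12\log(1-\eta(1-\rho)).$$
This is $\log\mathbb E\exp(\eta(a^2+b^2)/2)$ for standard normals $a,b$ with correlation $\pm\rho$. Let $\eta(s)$ solve $\Lambda'(\eta)=s$, put $\eta_k=\eta(s_k)$, and define
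$$\psi(s)=s-1-\log s-s\,\eta(s)+\Lambda(\eta(s)).$$
Jensen's inequality gives $\Lambda'(\eta)\ge1/(1-\eta)$ for $\eta\ge0$, and the reverse inequality for $\eta\le0$. So (4) implies $-1\le\eta_k\le1/2$. Convexity gives $\eta_k\le\Lambda(\eta_k)\le\eta_ks_k$.

On $\mathcal G_z\cap\mathcal G_{z'}$,
$$\Xi:=\frac12\sum_k\eta_k\big(\|QY_ku\|^2+\|Q'Y_ku'\|^2\big)\ge n\sum_k\eta_ks_k-C\varepsilon n .$$
Let $P''$ project onto the span of $\mathbf 1,u,u'$. Write $Q=(I-P'')+(P''-P)$, and similarly for $Q'$. This splits $\Xi$ as $\Xi_1+\Xi_2$, with the two parts independent under $\mathbb P_0$.

The pairs $\big((I-P'')Y_ku,(I-P'')Y_ku'\big)$ are independent for $k=1,2$. Each consists of $n-\operatorname{rank}P''$ independent normal pairs with correlation $\pm\rho$. Hence
$$\log\mathbb E_0e^{(1-\varepsilon)\Xi_1}=(n-\operatorname{rank}P'')\sum_k\Lambda((1-\varepsilon)\eta_k)\le n\sum_k\Lambda(\eta_k)+C\varepsilon n .$$
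For the second part,
$$\sum_k\|(P''-P)Y_ku\|^2=\|(P''-P)Yu\|^2+\|(P''-P)Y^\top u\|^2\le\|P''YP''\|_F^2,$$
and the same bound holds for $u'$. Since $\eta_k\le1/2$, we get $\Xi_2\le\frac12\|P''YP''\|_F^2$. Thus $\mathbb E_0e^{(1-\varepsilon)\Xi_2}\le\varepsilon^{-9/2}$.

Markov's inequality and (5) now give, uniformly in $z,z'$ and for large $n$,
$$\mathbb E_0\big[L_zL_{z'}1_{\mathcal G_z\cap\mathcal G_{z'}}\big]\le\exp\{n(\psi(s_1)+\psi(s_2)+C\varepsilon)\}.\tag{6}$$

**Step 3: Bounding the exponent.** We claim that
$$\psi(s_1)+\psi(s_2)\le\rho^2/2.\tag{7}$$
We have $\psi(1)=\psi'(1)=0$. Define $\tau\in(0,1]$ by
$$\frac{1\pm\rho}{1-\eta(s)(1\pm\rho)}=s(1\pm\tau).$$
Then $s(1/\tau-\tau)=1/\rho-\rho$ and $\Lambda''(\eta(s))=s^2(1+\tau^2)$. Since $\psi''=s^{-2}-1/\Lambda''$,
$$\frac1{\psi''(s)}=\frac{s^2}{\tau^2}+s^2=\Big(\frac1\rho-\rho\Big)^2+s^2(3-\tau^2).$$

Put $x=\rho^2$. If $s\ge1$, then $\tau\ge\rho$, so $s/\tau=1/\rho-\rho+s\tau\ge1/\rho$. If $1/2\le s\le1$, then $\tau\le\rho$. The two expressions above give, respectively,
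$$\psi''(s)\le\frac x{1+x}\quad(s\ge1),\qquad \psi''(s)\le\frac{4x}{4-5x+3x^2}\quad(\tfrac12\le s\le1).$$

When $\theta_2\ge0$, the first bound proves (7). Otherwise, $\theta_2^2\le1/4$ by (4), and $\theta_1^2\le1-\theta_2^2$. The second bound is the larger one, so
$$\psi(s_1)+\psi(s_2)\le\frac x2\Big[\frac3{4(1+x)}+\frac1{4-5x+3x^2}\Big].$$
The bracket is at most 1 exactly when $x(7-17x+12x^2)\ge0$. The quadratic has discriminant $289-336<0$, which proves (7).

**Step 4: The posterior.** Let $\bar L$ be the prior average of $L_z$. Draw $z'$ from the posterior given $Y$, conditionally independently of $z$. The triple $(z,z',Y)$ has density $L_zL_{z'}/\bar L$ with respect to the product of two priors and $\mathbb P_0$.

Under the product prior, each value of $\langle u,u'\rangle$ has probability at most $(n+1)e^{-nI(\rho)}$, where
$$I(\rho)=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho)\ge\rho^2/2+\rho^4/12.$$
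Also, $\mathbb P(\bar L<e^{-\varepsilon n})\le e^{-\varepsilon n}$, and $(z',Y)$ has the law of $(z,Y)$. By (6) and (7), for each $\delta>0$,
$$\mathbb P(\rho\ge\delta)\le e^{-\varepsilon n}+2\mathbb P(Y\notin\mathcal G_z)+(n+1)^2e^{-n(\delta^4/12-C\varepsilon)}.$$
This is exponentially small once $\varepsilon$ is small enough.

Now take any estimator $\hat z$, and condition on $Y$ and on its internal randomness. Let $p$ be the posterior mass of $\{z:|\langle\hat z,z\rangle|\ge\delta n\}$. Given that both $z$ and $z'$ lie in this set,
$$\mathbb E\rho^2=\|\mathbb E\,uu^\top\|_F^2\ge\big(\mathbb E\langle\hat z,u\rangle^2/n\big)^2\ge\delta^4.$$
Thus $\mathbb P(\rho^2\ge\delta^4/2)\ge(\delta^4/2)\,\mathbb Ep^2$. It follows that the success probability $\mathbb Ep$ is at most $e^{-c(\delta)n}$ for large $n$.

**Step 5: Transfer to the counts.** Rounding recovers $N_T$ from $N_T+D$, so any estimator based on $N_T$ is an estimator based on $N_T+D$. By Proposition 5, the joint law of $(z,N_T+D)$ has relative entropy $o(n)$ with respect to its Gaussian counterpart. The data processing inequality gives
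$$\mathbb P\big(|\langle\hat z,z\rangle|\ge\delta n\big)\le\frac{o(n)+\log2}{c(\delta)n}\to0 .$$
The final assertion follows from Theorem 4, because $\mu T/n\to\infty$ implies (3). ∎

### A.3 Proof of Theorem 7

Let $Y=(e_R)_1X+(e_R)_2X^\top$, which is a positive multiple of $\Pi N_T\Pi$. The same multiple of $N_T$ equals $\sigma J+\Delta$, where $\sigma\asymp\sqrt{nm}\to\infty$, $\mathbb E\Delta=0$ and $\Pi\Delta\Pi=Y$. Lemma 2 gives $\mathbb E\|\Delta J\|_F^2+\mathbb E\|J\Delta\|_F^2\le C$, so $\|\Delta\|=O_P(1)$.

The first singular vectors are therefore within $O_P(1/\sigma)$ of $\pm\mathbf 1/\sqrt n$. By orthogonality, the second pair $x_L,x_R$ satisfies $\|Jx_L\|+\|Jx_R\|=O_P(1/\sigma)$.

Multiplying on both sides by matrices $I+O_P(1/\sigma)$ makes $\sigma J+\Delta$ block diagonal, with blocks $\sigma+O_P(1)$ and $Y+O_P(1/\sigma)$. So its second singular value is $\|Y\|+o_P(1)$, and
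$$x_L^\top Yx_R=\|Y\|+o_P(1).\tag{8}$$

For $w=e_Re_R^\top$, we have $M_w(X)=Y^\top Y$ and $\lambda_+(w)=4$, and $g$ ranges over $(0,1/2)$. Moreover,
$$\kappa_w=1+\theta_L,\qquad f_w=\frac1g-\frac{\theta_R}{1-g}.$$

If $\max(\theta_L,\theta_R)>1$, then $\|Y\|^2\to\ell_w(0)>4$, whereas $\|QYQ\|\to2$. So (8) forces $\|Ux_L\|+\|Ux_R\|\ge c$.

Otherwise, $\kappa_wg<1$ and $f_w(\lambda)\ge1/g-1/(1-g)=\sqrt{\lambda(\lambda-4)}$. Hence $4\le\ell_w(t)\le4+t^2/4$ for $t\ge0$. Testing $M_w(X)+tU$ on $x_R$ and using (8) gives $\|Ux_R\|^2\le t/4+o_P(1)$ for every $t>0$. The argument for $x_L$ is the same, with $w=e_Le_L^\top$. ∎

### A.4 Proof of Theorem 8 and Corollary 9

We use the cluster representation and martingales of Appendix B.2. Write $N=N^a+N^s$, where $N^s$ counts the events created by self excitation. The corresponding martingales $\mathcal M^a$ and $\mathcal M^s$ are orthogonal. Their covariances at time $T$ are $((1-\alpha_s)m+O(\mu))I$ and $(\alpha_sm+O(\mu))I$.

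Since $N^s_T=\mathcal M^s_T+\alpha_s(N_T-\Phi_T/\beta)$ and $\mathcal F=(1-\alpha_s)R$, equation (10) gives
$$N^a_T-\mathbb EN^a_T=\mathcal F\mathcal M^a_T+(\mathcal F-I)\mathcal M^s_T+\text{a term with covariance of norm }O(\mu).$$
Thus $\Pi N_T^a\Pi/\sqrt{n(1-\alpha_s)m}$ has the limiting covariance structure of $X$, with $I+\Theta^\flat$ in place of $\Sigma$.

The matrix $N^a_T$ is also compound Poisson, satisfies (9), and has events located uniformly given the genealogy. The proof of Proposition 3 therefore applies to it. Further, $\Theta^\flat$ has nonnegative entries and $I+\Theta^\flat\succeq I/4$. These are the only properties from Lemma 1 needed for Theorem 4, which consequently holds for $N^a_T$.

It remains to compare $N^a_T$ with the binary matrix. The first event on any pair belongs to $N^a$. The difference of the two matrices therefore counts *collisions*, meaning events of $N^a$ on already occupied pairs. We show that, with probability tending to one, each row and column has at most four collisions.

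Put $d=n^{3/8}$. By (9), for a small fixed $t>0$,
$$\log\mathbb E\exp\Big(t\sum_j(N_T)_{ij}\Big)\le t\sum_j\int\zeta_{ij}e^{t|\zeta|}\,d\nu\le Cn^{1/3}.$$
Hence all row and column sums are at most $d$ with probability tending to one.

Condition on the genealogy, times and mechanisms. Reveal the locations in time order, stopping if a row or column sum exceeds $d$. Collisions in row $i$ have three sources:

- There are $O(nd)$ immigrants, each with conditional collision probability at most $d/n^2$.
- There are $O(d)$ events placed along row $i$, each with probability at most $Kd/n$.
- There are $O(d^2)$ events placed along a column $j$ with $(i,j)$ occupied, each with probability at most $K/n$.

These probabilities sum to at most $Cd^2/n=Cn^{-1/4}$. Applying this bound after each collision, five collisions have probability $O(n^{-5/4})$. A union bound over rows and columns proves the claim.

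The difference thus has spectral norm at most $4=o(\sqrt{nm})$ and Frobenius norm at most $4\sqrt n=o(n\sqrt m)$. It changes $\hat X$ by $o_P(1)$ in spectral norm, which proves Theorem 8.

For the corollary, move $B$ along a ray. Stability means that the entries of $H$ sum to less than 1. Entrywise, $\Theta\ge H+H^\top+HH^\top$, so the entries of $\Theta$ sum to more than 2 near the stability boundary. Hence the continuous increasing function $\|\Theta\|_F$ crosses 1 inside the stable range.

At the crossing, $\|\Theta^\flat\|_F>1$, because $\Theta^\flat-\Theta$ is nonnegative and nonzero. Apply Theorems 8 and 6 just below the crossing. ∎

## Appendix B. Proofs of Other Results

### B.1 Additional Propositions

**Proposition 10** (Brailovskaya and van Handel, 2024, spectrum universality). *Let $Z$ be a deterministic symmetric $d\times d$ matrix plus a finite sum of independent centered symmetric matrices of norm at most $\varrho$. Let $Z'$ be Gaussian with the same mean and covariance. Put $\sigma^2=\|\mathbb E(Z-\mathbb EZ)^2\|$. With probability at least $1-de^{-t}$, their spectra are within Hausdorff distance*
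$$C\big(\|\operatorname{Cov}Z\|^{1/2}t^{1/2}+\varrho^{1/3}\sigma^{2/3}t^{2/3}+\varrho t\big).$$

**Proposition 11** (Bandeira et al., 2023, Theorem 2.10). *Let $W$ be $p\times p$ with independent $\mathcal N(0,1/p)$ entries. The normalized trace and the norm of every polynomial in $W,W^\top$ converge almost surely to those of the same polynomial in $\mathfrak c,\mathfrak c^*$, where $\mathfrak c$ is a circular element.*

Here the cited theorem is applied to $(W+W^\top)/\sqrt2$ and $(W-W^\top)/(i\sqrt2)$.

**Proposition 12** (Bonis, 2020, Theorem 1). *If $x_1,\dots,x_k\in\mathbb R^d$ are i.i.d., centered and isotropic, with finite fourth moments, then*
$$W_2^2\Big(k^{-1/2}\sum_ix_i,\ \mathcal N(0,I)\Big)\le C\sqrt d\,\big\|\mathbb E\,x_1x_1^\top\|x_1\|^2\big\|_F/k.$$

The constants in Propositions 10 and 12 are universal.

### B.2 Cluster Representation and Proof of Lemmas 1 and 2

We use the representation of Hawkes and Oakes (1974). Immigrants arrive at rate $\mu$ on each pair. Each event has $\mathrm{Poisson}(\gamma)$ children, born after exponential delays. Each child selects a mechanism in (1) with probability proportional to its parameter, and is placed according to that mechanism. The last four mechanisms place it uniformly on $n/K$ positions of a row or column.

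The total cluster size $S$ has an exponential tail. Given the genealogy, times and mechanisms, each event is uniform on the $n^2$ pairs, by double stochasticity. So $N_T$ is compound Poisson, with a Lévy measure $\nu$ of mass $n^2\mu T$ on cluster count matrices $\zeta$. Writing $|\zeta|=\sum_{ij}\zeta_{ij}$, we have, for nonnegative nondecreasing $\phi$,
$$\int\zeta_{ij}\,\phi(|\zeta|)\,d\nu\le\mu T\,\mathbb E[S\phi(S)].\tag{9}$$

*Proof of Lemma 1.* The entries of $H$ are nonnegative and sum to $(\gamma-\alpha_s-\alpha_r)/(1-\alpha_s-\alpha_r)<1$. Thus $F=\sum_kH^k\ge I$ entrywise, and $\Theta$ is nonnegative. The Perron–Frobenius theorem gives $\theta_1\ge|\theta_2|$.

Next, $0<\det(I-H)=(1-H_{11})(1-H_{22})-H_{12}H_{21}\le1$, so $\det\Sigma\ge1$. Finally, $\|I-H\|\le2$ gives $\Sigma\succeq I/4$. ∎

*Proof of Lemma 2.* The covariance calculation follows Bacry et al. (2013). Let $\mathcal M$ be the compensated count process, whose entries are orthogonal martingales. Then
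$$d\Phi=\beta\big(\mu\mathbf 1\mathbf 1^\top-(I-\Gamma)\Phi\big)dt+\beta\,d\mathcal M.$$
Every pair therefore has expected intensity $\mu(1-\gamma e^{-\beta(1-\gamma)t})/(1-\gamma)$. This proves the claim about the mean and gives $\operatorname{Cov}(\mathcal M_T)=(m+O(\mu))I$.

Also, $\Phi_T-\mathbb E\Phi_T=\beta\int_0^Te^{-\beta(I-\Gamma)(T-s)}d\mathcal M_s$ has covariance of norm $O(\mu)$. Since $\int_0^T\Phi_t\,dt=N_T-\Phi_T/\beta$,
$$N_T-\mathbb EN_T=R\mathcal M_T-\beta^{-1}R\Gamma(\Phi_T-\mathbb E\Phi_T).\tag{10}$$
The covariance bound follows by Cauchy–Schwarz.

The invariance claims follow from (1), $PQ=0$, $PU=U$ and $P\Pi=\Pi P$. On $x_1u_l^\top+u_lx_2^\top$, the maps $\Gamma_0$ and $\Gamma$ act by $A$ and $A+B$. Hence $\mathcal F$ acts by $(I-A)(I-A-B)^{-1}=F$. ∎

### B.3 Proof of Proposition 3

Let $G=\Pi G\Pi$ be centered Gaussian, with covariance $\mathcal F\mathcal F^\top/n$ on the space of such matrices. By Lemma 2, it has three independent parts:

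- The block $QGQ$ has independent $\mathcal N(0,1/n)$ entries in an orthonormal basis of the range of $Q$.
- The pairs $(x_{1l},x_{2l})=(QGu_l,QG^\top u_l)$ are independent over $l$, with covariance $\Sigma\otimes Q/n$.
- The block $UGU$ tends to zero.

**Step 1: The bulk.** Write $w=O\operatorname{diag}(w_1,w_2)O^\top$ and $G_k=Q(O_{1k}G+O_{2k}G^\top)Q$. Then
$$M_0:=M_w(QGQ)=\sum_kw_kG_k^\top G_k.$$
By Proposition 11, the $G_k$ converge to $\mathfrak c_k=O_{1k}\mathfrak c+O_{2k}\mathfrak c^*$. With $\varphi$ the limiting trace, $\varphi(\mathfrak c_k\mathfrak c_j^*)=\delta_{kj}$.

For large $\lambda$, let
$$\mathfrak r=\Big(\lambda-\sum_kw_k\mathfrak c_k^*\mathfrak c_k\Big)^{-1},\qquad g=\varphi(\mathfrak r),\qquad h_{kj}=\varphi(\mathfrak c_k\mathfrak r\mathfrak c_j^*).$$
Expand $\mathfrak r$ as a series and apply the free Wick formula. A noncrossing pairing joins the first letter to a letter in an even position, and all such letters are starred. This gives $h_{kj}=g\delta_{kj}+gw_kh_{kj}$. The definition of $\mathfrak r$ gives $\lambda g=1+\sum_kw_kh_{kk}$. Odd words have trace zero. Therefore
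$$k_w(g)=\lambda,\qquad h_{kj}=\frac{g\,\delta_{kj}}{1-w_kg},\qquad\varphi(\mathfrak c_k\mathfrak r)=0.\tag{11}$$

The function $g(\lambda)$ is real analytic on $(\lambda_+(w),\infty)$, and its derivative diverges at $\lambda_+(w)$. A Stieltjes transform is analytic to the right of its support and singular at the right endpoint. That endpoint is thus $\lambda_+(w)$, and (11) extends to all $\lambda>\lambda_+(w)$. Norm convergence gives $\lambda_{\max}(M_0)\to\lambda_+(w)$.

**Step 2: The outliers.** Put $y_{kl}=O_{1k}x_{1l}+O_{2k}x_{2l}$ and $\tilde x_l=(x_{2l}\mid x_{1l})$. Up to $o_P(1)$ in norm, the matrix $M=M_w(G)$ has blocks
$$QMQ=M_0+\sum_l\tilde x_lw\tilde x_l^\top,\qquad QMu_l=\sum_kw_kG_k^\top y_{kl},\qquad UMU=\operatorname{tr}(w\Sigma)\,U .$$

Fix $\lambda>\lambda_+(w)$ and let $\mathcal R=(\lambda-M_0)^{-1}$. The vectors $x_{1l},x_{2l}$ are independent of $G_1,G_2$, so their quadratic forms concentrate around normalized traces. These traces converge to (11), by Proposition 11 and polynomial approximation of $\mathcal R$. Thus
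$$\tilde x_l^\top\mathcal R\tilde x_{l'}\to\delta_{ll'}\,g\tilde\Sigma,\qquad \tilde x_l^\top\mathcal RQMu_{l'}\to0,$$
$$u_l^\top MQ\mathcal RQMu_{l'}\to\delta_{ll'}\sum_kw_k^2(O^\top\Sigma O)_{kk}h_{kk}.$$

By the first limit, with probability tending to one, $\lambda-QMQ$ is positive definite if $\kappa_wg<1$ and has a negative eigenvalue if $\kappa_wg>1$. In the former case, the second limit and the Woodbury identity allow us to replace $\mathcal R$ by $(\lambda-QMQ)^{-1}$ in the third limit. The Schur complement of $\lambda-M-tU$ on the range of $U$ then converges to the identity times
$$\lambda-t-\operatorname{tr}(w\Sigma)-\sum_kw_k^2(O^\top\Sigma O)_{kk}h_{kk}=f_w(\lambda)-t .$$
This is strictly increasing in $\lambda$, since each $h_{kk}$ is decreasing.

Finally, $M+tU-M_0$ has bounded rank, so $\lambda_{\max}(M+tU)\ge\lambda_+(w)-o_P(1)$. Together these facts give $\lambda_{\max}(M+tU)\to\ell_w(t)$.

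**Step 3: Universality.** Discard clusters with $|\zeta|>S_0:=C\log(n^2\mu T)$. For large $C$, none is discarded with probability tending to one. Divide $[0,T]$ into equal intervals so short that, with probability tending to one, none contains two immigrants. Retain a cluster only if its immigrant is alone in its interval.

With probability tending to one, $X$ then equals a finite sum $X'$ of independent matrices. They are centered, because locations are uniform and $\Pi\mathbf 1=0$. Their norms are at most $\varrho=CS_0/\sqrt{nm}$, and $\varrho\log^2n\to0$ by (3).

By (9), the discarded large clusters contribute a covariance matrix whose row sums are $o(m)$. The restriction to lone immigrants multiplies the covariance by $1-o(1)$. Lemma 2 therefore gives $\|\operatorname{Cov}X'-\operatorname{Cov}G\|=o(1/n)$.

Let $G'$ be Gaussian with the covariance of $X'$. Couple it with $G$ through the square roots of the covariances. Then $\|\operatorname{Cov}(G-G')\|=o(1/n)$, so $\mathbb E\|G-G'\|\to0$. Proposition 10, applied to the symmetric dilation of $X'$ with $t=C\log n$, gives $\|X\|\le C$ with probability tending to one.

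To handle $M_w$, we linearize. Stack the two matrices $|w_k|^{1/2}(O_{1k}X'+O_{2k}X'^\top)$ into a $2n\times n$ matrix $Z$. Let $\Omega$ be the diagonal matrix of corresponding signs, taking $+1$ if $w_k=0$. Then
$$\begin{pmatrix}tU-\lambda&Z^\top\\ Z&-\Omega\end{pmatrix}=\begin{pmatrix}I&-Z^\top\Omega\\0&I\end{pmatrix}\begin{pmatrix}M_w(X')+tU-\lambda&0\\0&-\Omega\end{pmatrix}\begin{pmatrix}I&0\\-\Omega Z&I\end{pmatrix}.$$
The triangular factors and their inverses are bounded. So the smallest singular value of the left side is comparable to $\min\{1,\operatorname{dist}(\lambda,\operatorname{spec}(M_w(X')+tU))\}$.

The left side is affine in $X'$. By Proposition 10, its smallest singular value changes by $o_P(1)$ when $X'$ is replaced by $G'$. Apply this on an arbitrarily fine finite grid of values of $\lambda$. It follows that the spectra of $M_w(X)+tU$ and $M_w(G)+tU$ have Hausdorff distance $o_P(1)$. The same argument applies to $QXQ$.

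**Step 4: Normalization.** The matrices $X_\pm=(X\pm X^\top)/2$ are positive multiples of $N_\pm$. By Lemma 2, $\mathbb E\|X_\pm\|_F^2=(1+o(1))n/2$. The variance formula for compound Poisson vectors and (9) give
$$\operatorname{Var}\|X_\pm\|_F^2\le2\operatorname{tr}\big[(\operatorname{Cov}X_\pm)^2\big]+\frac C{(nm)^2}\int|\zeta|^4d\nu\le C(1+1/m)=o(n^2).$$
Thus $\|X_\pm\|_F^2/n\to1/2$, and $\|\hat X-X\|\to0$. ∎

### B.4 Proof of Proposition 5

We regard matrices as vectors in dimension $d=n^2$. Let $N^\circ$ count the immigrants that have no children and are selected by an independent fair coin. Its entries are independent Poisson variables with mean $a=e^{-\gamma}\mu T/2$.

The remainder $N'=N_T-N^\circ$ is independent of $N^\circ$ and is compound Poisson with Lévy measure $\nu'\le\nu$. It contains the unselected childless immigrants, so its covariance $\mathcal C$ satisfies $aI\preceq\mathcal C\preceq CaI$.

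Write $\mathcal C^{-1/2}(N'-\mathbb EN')$ as a sum of $k$ i.i.d. centered compound Poisson vectors. Apply Proposition 12 and let $k\to\infty$. With $y=\mathcal C^{-1/2}\zeta$, this gives
$$W_2^2\big(N',\mathcal N(\mathbb EN',\mathcal C)\big)\le C\|\mathcal C\|\,d\,\Big\|\int yy^\top\|y\|^2d\nu'\Big\|\le\frac{Cd}a\Big\|\int\zeta\zeta^\top|\zeta|^2d\nu\Big\|\le Cd .$$
The last step uses (9): the row sums of the final matrix are at most $\mu T\,\mathbb ES^4$.

Let $\mathcal C'=mRR^\top-aI$. By Lemma 2, $\|\mathcal C-\mathcal C'\|\le Ca/\sqrt T$. So $\mathcal C'$ is positive definite for large $T$, and
$$\|\mathcal C^{1/2}-\mathcal C'^{1/2}\|_F^2\le d\,\|\mathcal C-\mathcal C'\|^2/a\le Cd.$$
We can therefore couple $N'$ with $G'\sim\mathcal N(\mathbb EN',\mathcal C')$ so that $\mathbb E\|N'-G'\|^2\le Cd$.

The entropy of $\mathrm{Poisson}(a)$ is $\frac12\log(2\pi ea)+O(1/a)$ (Evans and Boersma, 1988). Each entry of $N^\circ+D$ has this differential entropy, mean $a$ and variance $a+1/12$. Hence, for fixed vectors $x,x'$,
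$$\mathrm{KL}\big(x+N^\circ+D\ \big\|\ \mathcal N(x'+a\mathbf 1,aI)\big)\le\frac{Cd}a+\frac{\|x-x'\|^2}{2a}.$$
Average over $(x,x')=(N',G')$. The two mixtures are the laws in the proposition, and joint convexity of relative entropy bounds their divergence by $Cd/a$. ∎
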